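\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Consensus Penalty Nearly Squares the Complexity of\\ Decentralized Bilevel Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalty-based methods for decentralized bilevel programming, such as the DAGM algorithm of Nazari, Mousavi, Tarzanagh and Michailidis, update the inner variable by gradient steps on a penalized consensus problem. This paper determines the best non-convex rate that this design permits. We let a central controller choose the outer iterates and a non-increasing penalty parameter, and we give it all derivatives of all local functions at the current iterates for free. The optimal number of inner rounds for reaching a squared hyper-gradient norm $\epsilon$ is then
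\[
\frac{1}{(1-\sigma)\,\epsilon^{2}}\,\exp\Big(-\Theta\big(\sqrt{\log(1/\epsilon)}\big)\Big),
\]
where $1-\sigma$ is the spectral gap. Methods with gradient tracking need only order $1/\epsilon$ rounds. The lower bound covers randomized methods, holds on rings, tori and hypercubes, and does not improve with the number of agents. The same squaring occurs at every order of smoothness. For DAGM itself, we show that the best choice of parameters costs $\Theta\big((1-\sigma)^{-2}\epsilon^{-5/2}\log(1/\epsilon)\big)$ communication rounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bilevel programs arise in hyper-parameter optimization and meta-learning. When the data are spread over a network, the agents must agree on both the outer and the inner variable. Nazari et al.~\cite{nazari} replace the two consensus constraints by quadratic penalties. Their Decentralized Alternating Gradient Method (DAGM) runs decentralized gradient descent (DGD) on the inner problem and estimates the hyper-gradient with a truncated Neumann series. It exchanges only vectors and keeps no tracking or dual variables. For non-convex problems on $n$ agents, they report that $\mathcal O\big(n^{-1}\epsilon^{-1}(1-\sigma)^{-2}\log(1/\epsilon)\big)$ vector exchanges suffice.

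Many parts of such a method could be upgraded. One could invert the Hessian exactly, accelerate the outer loop, decrease the penalty parameter adaptively, or cancel the bias by extrapolation. We ask what all such upgrades can achieve together, as long as the inner variable still follows gradient descent on the penalized problem. Our contributions are as follows.

\begin{itemize}
\item \textbf{A lower bound for the whole class.} Let $N=\epsilon^{-(p+1)/(2p)}$, the optimal oracle complexity of centralized minimization with Lipschitz $p$-th derivatives \cite{birgin,carmon}. Every penalty-based method needs $N^2(1-\sigma)^{-1}e^{-\mathcal O(\sqrt{\log N})}$ rounds (Theorem~\ref{thm:lower}). The setting of \cite{nazari} is $p=1$.
\item \textbf{A matching method.} The sub-polynomial factor cannot be removed. Feeding the inner loop an oscillating extrapolation of the outer iterate gives a method with $N^2(1-\sigma)^{-1}e^{-\Omega(\sqrt{\log N})}$ rounds (Theorem~\ref{thm:upper}).
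\item \textbf{The largest usable penalty parameter.} The parameter $\beta$ must reach the order $(1-\sigma)/N$, even if the penalized problems are solved exactly (Theorem~\ref{thm:floor}). For $p=1$, the best guarantee on the hyper-gradient norm is therefore of order $\sqrt{\beta/(1-\sigma)}$.
\item \textbf{The exact complexity of DAGM.} We determine its worst-case number of rounds up to a constant factor (Theorem~\ref{thm:dagm}). It is polynomially larger than the reported count; see Table~\ref{tab:1}.
\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the problems and methods. Section~\ref{sec:alg} describes the matching method. Section~\ref{sec:results} states the theorems and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material.

\medskip
\noindent\textbf{Notation.} Norms are Euclidean or the induced operator norms. Bold letters stack local quantities, as in $\y=[y_1;\dots;y_n]$, and $n\times n$ matrices act on them blockwise. We write $\bar y=\frac1n\sum_i y_i$ and $\|\y\|_q=(\frac1n\sum_i\|y_i\|^q)^{1/q}$. The vector $\y-\bar y$ has blocks $y_i-\bar y$. The positive constants $c$ and $C$ may change from line to line. They depend only on the parameters $p$ and $L$ below, and in lower bounds only on $p$. The same holds for the threshold implied by ``$\epsilon$ small enough''.

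\section{Related Work}\label{sec:related}

\textbf{Consensus penalties.} DGD is gradient descent on a penalized problem, and its bias on a fixed smooth strongly convex problem is $\mathcal O(\beta/(1-\sigma))$ \cite{yuan}; see \cite{versini} for a recent analysis. Koloskova et al.~\cite{koloskova} prove a lower bound for DGD on heterogeneous strongly convex problems. These results concern one single-level iteration. Our lower bound allows any outer algorithm to steer that iteration and to process its output. The Hessian splitting in DAGM comes from Network Newton \cite{mokhtari}.

\medskip
\noindent\textbf{Bilevel optimization over networks.} The gossip method of \cite{yang} also uses DGD for the inner variable. Gradient tracking is used in \cite{chen,dong}, and \cite{dong} obtains $\mathcal O(1/\epsilon)$ rounds on a fixed network with no heterogeneity assumption. We are not aware of an earlier proof that every method with a DGD inner loop is polynomially slower.

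\medskip
\noindent\textbf{Lower bounds.} The general lower bound for decentralized non-convex problems is $\Omega(\epsilon^{-1}/\sqrt{1-\sigma})$ rounds \cite{sunhong,lu}. Ji et al.~\cite{ji} show that truncated differentiation leaves a non-vanishing error in centralized bilevel problems. Step~3 in the proof of Theorem~\ref{thm:dagm}(a) is a network version of this effect.

Our main construction uses the randomly rotated chain and the clipping of large queries from \cite{carmon}, and a smooth selector of the last active coordinate as in \cite{arjevani}. Lower bounds for stochastic bilevel problems also exploit the local nature of information near the inner solution \cite{kwon}, and \cite{wu} separates the descent along a chain from a small hidden signal. The new ingredients here are a region that penalized iterates cannot enter, and the use of a tridiagonal quadratic \cite{nesterov} to limit how fast they can be steered. That fast steering needs large inputs is classical in control theory \cite{seidman}. Our matching method adapts input shaping \cite{singer}.

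\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|}
\hline
Method & Rounds for $\|\nabla F\|^2\le\epsilon$\\ \hline
Gradient tracking, fixed network \cite{dong} & $\mathcal O(\epsilon^{-1})$\\
DAGM, as reported in \cite[Table 2]{nazari} & $\mathcal O\big(n^{-1}(1-\sigma)^{-2}\epsilon^{-1}\log(1/\epsilon)\big)$\\ \hline
DAGM, best parameters (Theorem~\ref{thm:dagm}) & $\Theta\big((1-\sigma)^{-2}\epsilon^{-5/2}\log(1/\epsilon)\big)$\\
Best penalty-based method (Theorems~\ref{thm:lower}, \ref{thm:upper}) & $(1-\sigma)^{-1}\epsilon^{-2}e^{-\Theta(\sqrt{\log(1/\epsilon)})}$\\ \hline
\end{tabular}
\caption{Non-convex problems with $p=1$ and no heterogeneity bound. The last row counts inner rounds. If the heterogeneity is bounded by a constant, the last two rows are multiplied by $\sqrt\epsilon$.}\label{tab:1}
\end{table}

\section{Penalty-Based Methods}\label{sec:model}

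Agent $i$ holds $f_i,g_i:\R^{d_1}\times\R^{d_2}\to\R$. With $f=\frac1n\sum_i f_i$ and $g=\frac1n\sum_i g_i$, the problem is
\[
\min_x\ F(x):=f(x,y^*(x)),\qquad y^*(x):=\operatorname*{arg\,min}_y\, g(x,y).
\]
A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla F(x)\|^2\le\epsilon$.

\begin{assumption}[Mixing matrix]\label{as:W}
The matrix $W=[w_{ij}]$ is non-negative, symmetric and doubly stochastic, and $\sigma:=\|W-\frac1n11^\top\|<1$. We write $\gamma:=1-\sigma$.
\end{assumption}

\begin{assumption}[The class $\mathcal P_p(L,\zeta)$]\label{as:P}
Let $p\ge1$ be an integer, $L\ge1$ and $\zeta\in[1,\infty]$. For all $i$:
\begin{enumerate}
\item[\textbf{B1.}] $f_i$, $\nabla_yg_i$ and their derivatives up to order $p$ are $L$-Lipschitz in $(x,y)$.
\item[\textbf{B2.}] $g_i(x,\cdot)$ is $(1/L)$-strongly convex.
\item[\textbf{B3.}] $F(0)-\inf F\le L$ and $\|\nabla_yg_i(0,0)\|\le L$.
\item[\textbf{B4.}] $\|\nabla_yg_i(x,y)-\nabla_yg(x,y)\|\le\zeta$ for all $(x,y)$.
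\end{enumerate}
\end{assumption}

Conditions B1 and B2 imply the smoothness and convexity assumptions that \cite{nazari} makes in the non-convex case. That paper states no heterogeneity bound, which corresponds to $\zeta=\infty$. Implicit differentiation \cite{ghadimi} gives
\begin{equation}\label{eq:hyper}
\nabla F(x)=\big(\nabla_xf-\nabla^2_{xy}g\,[\nabla_y^2g]^{-1}\nabla_yf\big)(x,y^*(x)).
\end{equation}
The map $y^*$ is $L^2$-Lipschitz and $\|y^*(0)\|\le L^2$. Each factor in \eqref{eq:hyper} is bounded and Lipschitz. Hence $\nabla F$ and the Jacobian of $y^*$ are Lipschitz with a constant $L_F$ that depends only on $L$.

The next assumption is used only in the lower bounds.

\begin{assumption}[Transitive network]\label{as:T}
The permutations of the agents that preserve $W$ act transitively. Moreover, $w_{ii}\in[\frac14,\frac34]$, $\sigma\ge\frac14$, and $\sigma$ is an eigenvalue of $W$.
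\end{assumption}

\begin{exmp}\label{ex:net}
Assumption~\ref{as:T} holds for the ring with Metropolis weights and $n\ge4$. It holds for the lazy random walk on any connected vertex-transitive graph with $n\ge3$, such as a torus or a hypercube. One can also prescribe any even $n\ge4$ and any $\gamma\in(0,\frac13]$. Join two cliques of size $n/2$ by a perfect matching of weight $\gamma/2$, set $w_{ii}=\frac12$, and spread the remaining weight equally inside each clique.
\end{exmp}

The penalized inner objective of \cite{nazari} is
\begin{equation}\label{eq:pen}
\frac1{2\beta}\,\y^\top(I-W)\y+\sum_{i=1}^ng_i(x_i,y_i).
\end{equation}
A gradient step of size $\beta$ on \eqref{eq:pen} takes one communication round. We keep this step and make everything else free.

\begin{defn}[Penalty-based method]\label{def:method}
Let $\y^0=0$. In round $t=1,\dots,Q$, a controller chooses any $\x^t\in\R^{nd_1}$ and any $\beta_t\in(0,1]$, with $\beta_t\le\beta_{t-1}$ for $t\ge2$. The agents compute
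\begin{equation}\label{eq:dgd}
\y^t=W\y^{t-1}-\beta_t\nabla_y\g(\x^t,\y^{t-1}).
\end{equation}
The controller then receives $\y^t$, together with the values and all existing derivatives of $f_i$ and $g_i$ at $(x_i^t,y_i^t)$, for every $i$. After round $Q$ it outputs a point of $\R^{d_1}$. Its choices are measurable functions of a random seed and of what it has received.
\end{defn}

The local copies $x_i^t$ need not agree, be bounded, or lie in the span of past gradients.

DAGM has parameters $\alpha,\beta\in(0,1]$ and integers $K,M\ge1$ and $U\ge0$. It starts from $\x_0=0$ and $\y=0$. Iteration $k=0,\dots,K-1$ performs $M$ steps \eqref{eq:dgd} at $\x_k$, obtains $\y_k$, and sets
\begin{equation}\label{eq:dagm}
\x_{k+1}=W\x_k-\alpha\mathbf d_k,\qquad
\mathbf d_k=\nabla_x\mathbf f-\beta\,\nabla^2_{xy}\g\,\hat{\mathbf H}^{-1}\nabla_y\mathbf f,\qquad
\hat{\mathbf H}^{-1}=\sum_{j=0}^U(\mathbf D^{-1}\mathbf B)^j\mathbf D^{-1}.
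\end{equation}
Here derivatives are taken at $(\x_k,\y_k)$, and
\[
\mathbf D=\beta\nabla_y^2\g+2(I-\operatorname{diag}W),\qquad \mathbf B=I-2\operatorname{diag}W+W.
\]
Thus DAGM is a penalty-based method. It uses $K(M+U+1)$ communication rounds, of which Definition~\ref{def:method} counts only $KM$.

\section{An Algorithm with Shaped Outer Steps}\label{sec:alg}

Throughout the paper we use
\begin{equation}\label{eq:par}
\nu=\sqrt\epsilon,\qquad \delta=\nu^{1/p},\qquad N=\frac1{\nu\delta},\qquad R=\min\Big\{\zeta,\frac1\nu\Big\},\qquad Q_*=\frac{NR}{\gamma\delta}.
\end{equation}
The quantity $Q_*$ is the cost of a direct approach. A descent path may have length $1/\nu$, so the heterogeneity along it may grow to order $R$. Keeping the resulting bias $\beta R/\gamma$ below $\delta$ requires $\beta\lesssim\gamma\delta/R$. Each of the $N$ outer steps then waits about $1/\beta$ rounds for the inner loop to settle.

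Algorithm~\ref{alg} shortens the wait. Its parameters are
\[
s=c_1\delta,\quad D=\frac{13L}{\nu},\quad \beta=\frac{c_0\gamma s}{\min\{\zeta,D\}},\quad
\ell=\Big\lfloor\tfrac12\sqrt{\log(1/s)}\Big\rfloor,\quad
M=\Big\lceil\frac{e^{-\ell/(2L^2)}}{2L\beta}\Big\rceil,\quad \tau=M\beta,
\]
where $c_0$ and $c_1$ are the constants of Lemmas~\ref{lem:avg} and~\ref{lem:step}. The extrapolation weights $\theta_j$ are defined by
\begin{equation}\label{eq:shape}
r(X)=\Big(1-\frac{1-X}{L\tau}\Big)^{\ell}=\sum_{j=0}^\ell r_jX^{\ell-j},\qquad \theta_j=r_0+\dots+r_j .
\end{equation}
Note that $\theta_\ell=r(1)=1$. The weights are chosen so that the transients which they excite in the inner loop almost cancel.

\begin{algorithm}[h]
\caption{Penalty-based method with shaped outer steps}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x=0$ and run $\lceil L\log(1/s)/\beta\rceil$ rounds \eqref{eq:dgd} with all $x_i=0$.
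\LOOP
\STATE From the last derivatives received, either output an $\epsilon$-stationary point, or find $x'$ with $\|x'-x\|\le s$ and $F(x')\le F(x)-\nu s/4$ (Lemma~\ref{lem:step}).
\STATE \emph{Move:} for $j=0,\dots,\ell$, run $M$ rounds \eqref{eq:dgd} with all $x_i=x+\theta_j(x'-x)$.
\STATE Set $x=x'$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

For $p=1$, line~3 is a normalized step along \eqref{eq:hyper}, evaluated with the averaged local derivatives. The controller is consulted only $\mathcal O(N)$ times. On a fixed network, simulating it over a spanning tree therefore adds a lower-order number of rounds.

\section{Complexity Analysis}\label{sec:results}

In all statements $\epsilon$ is small enough, and $L_0$ is a constant that depends only on $p$.

\begin{thm}[\textbf{Lower bound}]\label{thm:lower}
Let Assumptions~\ref{as:W} and~\ref{as:T} hold, and let $L\ge L_0$. There are dimensions $d_1,d_2$ with the following property. For every penalty-based method with
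\[
Q\le Q_*\,e^{-C\sqrt{\log N}}
\]
rounds, there is a problem in $\mathcal P_p(L,\zeta)$ on which the output is $\epsilon$-stationary with probability at most $1/2$. This remains true if $\beta_t$ is allowed to increase in up to $Ne^{-C\sqrt{\log N}}$ rounds.
\end{thm}

The hard problem is a chain of about $N$ stages. The direction of each stage can be read only where the inner variable is close to its consensus value. A maximum principle keeps the iterates \eqref{eq:dgd} out of that region unless $\beta_t$ is small, however the $x_i^t$ are chosen. Reading the next direction also requires the previous one to travel through a delay line in the inner problem, and this is slow when $\beta_t$ is small.

\begin{thm}[\textbf{Upper bound}]\label{thm:upper}
Under Assumption~\ref{as:W}, Algorithm~\ref{alg} finds an $\epsilon$-stationary point of every problem in $\mathcal P_p(L,\zeta)$ within $Q_*\,e^{-c\sqrt{\log N}}$ rounds.
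\end{thm}

For $\zeta=\infty$ we have $R/\delta=N$, which gives the following.

\begin{cor}
Let Assumptions~\ref{as:W} and~\ref{as:T} hold, and let $L\ge L_0$. The dimension-free complexity of $\mathcal P_p(L,\infty)$ for penalty-based methods with success probability $2/3$ is
\[
\frac{N^2}{1-\sigma}\,e^{-\Theta(\sqrt{\log N})}.
\]
\end{cor}

The need for a small $\beta$ comes from the penalized problem itself.

\begin{thm}[\textbf{Penalty parameter}]\label{thm:floor}
Let Assumptions~\ref{as:W} and~\ref{as:T} hold, and let $L\ge L_0$. Consider a penalty-based method, with any number of rounds, in which every $\beta_t\ge16\gamma\delta/R$. On some problem in $\mathcal P_p(L,\zeta)$ with $d_1=1$, its output is $\epsilon$-stationary with probability at most $1/2$. This remains true if $\beta_t$ is not monotone and any round may replace $\y$ by the exact minimizer of \eqref{eq:pen}.
\end{thm}

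Algorithm~\ref{alg} uses $\beta=\Theta(\gamma\delta/R)$, so this threshold is sharp up to a constant. For $p=1$ and $\zeta=\infty$ it equals $16(1-\sigma)\epsilon$.

\subsection{The Communication Complexity of DAGM}

\begin{thm}[\textbf{DAGM}]\label{thm:dagm}
Let $p=1$ and let Assumption~\ref{as:W} hold.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:T} hold and $L\ge L_0$. Suppose that parameters $(\alpha,\beta,K,M,U)$ give $\min_{k\le K}\|\nabla F(\bar x_k)\|^2\le\epsilon$ on every problem in $\mathcal P_1(L,\zeta)$. Then
\[
K\ge\frac{c}{(1-\sigma)\epsilon^{3/2}},\qquad U+1\ge\frac{cR\log(1/\epsilon)}{(1-\sigma)\sqrt\epsilon}.
\]
\item[(b)] There are parameters with $K$ and $U$ of these orders, and $M\le U$, that give $\frac1K\sum_{k<K}\|\nabla F(\bar x_k)\|^2\le\epsilon$ on every problem in $\mathcal P_1(L,\zeta)$.
\end{enumerate}
\end{thm}

Hence DAGM needs $\Theta\big(R(1-\sigma)^{-2}\epsilon^{-2}\log(1/\epsilon)\big)$ rounds. On a ring, the problems used in part~(a) have $d_1,d_2\le3$. The count in \cite[Table~2]{nazari} therefore cannot hold uniformly over the class, even for a fixed network and $\zeta=1$. That count takes $U=\mathcal O(\log(1/\epsilon))$, but the ratio of the Neumann series is $1-\Theta(\beta)$ and $\beta$ must shrink with $\epsilon$.

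Example~\ref{ex:net} also shows that there is no acceleration in $n$ at fixed $\sigma$. The factor $1/n$ in \cite{nazari} multiplies an initial gap that is itself a sum over the $n$ agents.

\section{Conclusion}\label{sec:conclusion}

Gradient descent on the penalized inner problem nearly squares the complexity of non-convex bilevel programming, whatever is done at the outer level. To do better, a method must leave Definition~\ref{def:method}. It can use gradient tracking \cite{chen,dong}, or insert many pure consensus steps after each gradient step \cite{berahas}. Our bounds do not cover momentum in the inner update or convex hyper-objectives, and we leave both cases open.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs of the Main Theorems}\label{sec:proofs}

We begin with the common building blocks and five lemmas, which are proved in Section~\ref{sec:aux}. The notation \eqref{eq:par} is used throughout.

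\paragraph{Tools for the lower bounds.}
Under Assumption~\ref{as:T} there are unit vectors $v_1,\dots,v_n\in\R^m$ with
\begin{equation}\label{eq:emb}
\sum_jw_{ij}v_j=\sigma v_i,\qquad \sum_iv_i=0.
\end{equation}
Indeed, let $m$ be the dimension of the $\sigma$-eigenspace of $W$. By transitivity, the orthogonal projector onto it has constant diagonal $m/n$. Take the rows of an $n\times m$ orthonormal basis matrix and multiply them by $\sqrt{n/m}$.

Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$. Put $a_*=2/\nu$. For $a\in\R$ and $o\in\R^{1+m}$, define
\[
u(a)=-2\nu\int_0^a\Big(1-\psi\Big(\frac{b-a_*}{\delta}\Big)\Big)db,\qquad
\phi(a)=R\,\psi(\nu a),\qquad
g_i^\circ(a,o)=\tfrac18\|o-\phi(a)(1,v_i)\|^2 .
\]
The derivatives of $u$ and $\phi$ of orders $1,\dots,p+1$ are bounded by $C$, and $u\ge-6$. We have $u'=-2\nu$ on $(-\infty,a_*]$ and $u'=0$ on $[a_*+\delta,\infty)$. The functions $g_i^\circ$ have heterogeneity at most $R/4\le\zeta$, and their average is minimized at $o^*(a)=\phi(a)(1,0)$.

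For a width $\omega\in(0,1]$, define
\[
\Lambda_i(o)=\ip{(1,-v_i)}{o},\qquad S_i(o)=\psi\Big(1+\frac{\Lambda_i(o)-R}{\omega}\Big).
\]
The function $S_i$ vanishes near any point with $\Lambda_i(o)<R-\omega$. Since $\Lambda_i(o^*(a))=\phi(a)$, the value $S(a):=S_i(o^*(a))$ does not depend on $i$. It is non-decreasing in $a$ and equals $1$ for $a\ge1/\nu$.

\begin{lm}[Unreachable region]\label{lem:strip}
Let $\mathbf o^t$ follow \eqref{eq:dgd} for the functions $g_i^\circ$, with arbitrary inputs $a_i^t$ and arbitrary $\beta_t\in(0,1]$. Let $0<\eta\le\frac12$ and $0<\tau\le1$.
\begin{enumerate}
\item[(i)] If $\beta_1,\dots,\beta_t\ge8\gamma\eta$, then $\Lambda_i(o_i^t)\le R(1-\eta)$ for all $i$. This also holds if some rounds minimize \eqref{eq:pen} exactly.
\item[(ii)] If, for some $t'<t$, the values $\beta_{t'+1},\dots,\beta_t$ are all at least $8\gamma\eta$ and have sum at least $\tau$, then $\Lambda_i(o_i^t)\le R(1-\eta\tau/8)$ for all $i$.
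\end{enumerate}
\end{lm}

Let $\chi_0(b)=20(2+\arctan b)$. This function is positive and increasing, with $\chi_0'\ge4$ on $[-2,2]$ and $\chi_0'\ge2$ on $[-3,3]$. For $z,z'\in\R^T$, put $\Gamma_0=1$, $\Gamma_j=\psi(z'_j-3)$ for $j\ge1$, and
\[
\Theta_j(z')=\psi(2\Gamma_{j-1}-1)\,\psi\Big(1-4\sum_{l=j}^T\Gamma_l^2\Big),\qquad
\mathcal K(z,z')=\sum_{j=1}^T\Theta_j(z')\,\chi_0(z_j).
\]

\begin{lm}[Chain]\label{lem:chain}
The function $\mathcal K$ is non-negative, and its derivatives of orders $0,\dots,p+1$ are bounded by $C$, uniformly in $T$. Moreover, there is a smooth $\Phi:\R\to\R$, independent of $T$, with the following properties. It vanishes on $[-1,1]$, is bounded above, and has bounded derivatives of every positive order. Whenever $z_T\le5$, there is an index $j$ with
\[
z_j\le5\qquad\text{and}\qquad\frac{\partial}{\partial z_j}\Big(\sum_{l=1}^T\Phi(z_l)+\mathcal K(z,z)\Big)\ge4 .
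\]
\end{lm}

\paragraph{Tools for the upper bounds.}
In the next three lemmas, Assumptions~\ref{as:W} and~\ref{as:P} hold and $q=p+1$.

\begin{lm}[Averaged dynamics]\label{lem:avg}
There is a constant $c_0\in(0,1/L]$ with the following property. Let $D\ge1$ and $0<s\le1$, and run \eqref{eq:dgd} with $\beta=c_0\gamma s/\min\{\zeta,D\}$. If $\|\bar x^t\|\le D$ and $\|\x^t-\bar x^t\|_q\le s$ in all rounds up to some time, then in these rounds
\begin{equation}\label{eq:avg}
\|\y^t-\bar y^t\|_q\le s,\qquad
\big\|\bar y^t-\bar y^{t-1}+\beta\nabla_yg(\bar x^t,\bar y^{t-1})\big\|\le2Ls\beta .
\end{equation}
\end{lm}

\begin{lm}[Shaped move]\label{lem:move}
There is a constant $C_1\ge3L^2$ such that the following holds for all small enough $s$. All inputs in a move of Algorithm~\ref{alg} lie within $\sqrt s$ of $x$. If \eqref{eq:avg} holds during the move and $\|\bar y-y^*(x)\|\le C_1s$ before it, then $\|\bar y-y^*(x')\|\le C_1s$ after it.
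\end{lm}

\begin{lm}[Outer step]\label{lem:step}
There is a constant $c_1\in(0,1]$ such that the following holds for $s=c_1\delta$. Suppose that $\|\y-\bar y\|_q\le s$ and $\|\bar y-y^*(x)\|\le C_1s$. From the derivatives at the points $(x,y_i)$, the controller can compute either an $\epsilon$-stationary point, or a point $x'$ with $\|x'-x\|\le s$ and $F(x')\le F(x)-\nu s/4$.
\end{lm}

We also use repeatedly that, for $\beta\le1/L$, the map $y\mapsto y-\beta\nabla_yg(x,y)$ is a contraction with factor $1-\beta/L$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1: Parameters.}
In this proof, $\ell=\lceil\sqrt{\log N}\rceil$ is the length of the delay line. Let
\[
\rho_0=1,\qquad \rho_{\ell+1}=0,\qquad 4\rho_h=\rho_{h-1}+\rho_{h+1}\quad(1\le h\le\ell).
\]
The solution is $\rho_h=\sinh((\ell+1-h)\vartheta)/\sinh((\ell+1)\vartheta)$, where $\cosh\vartheta=2$. Thus $0\le\rho_h\le1$, and the recursion gives $\rho_h\ge\rho_{h-1}/4$ for $h\le\ell$. Hence $\rho:=\rho_\ell\in[4^{-\ell},1]$. Set
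\[
\omega=\frac\delta\rho,\quad \lambda=\frac\omega\rho,\quad T=\lceil\omega^{-(p+1)}\rceil,\quad B=C_2\sqrt T,\quad
\tau=\Big(\frac{\rho}{4B}\Big)^{1/\ell},\quad \eta=\frac{16\,\omega}{\tau R},
\]
where the constant $C_2\ge1$ is fixed in Step~3. Since $N=\delta^{-(p+1)}$, we have $T\le2N$ and
\begin{equation}\label{eq:sizes}
T\ge Ne^{-C\ell},\qquad \delta\le\omega\le\lambda\le\delta e^{C\ell},\qquad e^{-C\ell}\le\tau\le1 .
\end{equation}
For small $\epsilon$ it follows that $T\ge8$, $\lambda\le1$ and $\eta\le\frac12$. Also $\lambda B\ge\omega\sqrt T\ge1$.

\medskip
\noindent\textbf{Step 2: The problem.}
Let $E=[e_1,\dots,e_T]\in\R^{d\times T}$ have orthonormal columns. Write
\[
x=(a,\lambda\xi)\in\R\times\R^d,\qquad y=(o,y^{[1]},\dots,y^{[\ell]})\in\R^{1+m}\times(\R^d)^\ell .
\]
Let $\Pi(\xi)=\psi(2-\|\xi\|^2/B^2)\,\xi$. This map is the identity on the ball of radius $B$ and has norm at most $2B$. Its $j$-th derivative is bounded by $CB^{1-j}$, with $C$ independent of $B$. Abbreviate
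\[
y^{[0]}=\lambda\Pi(\xi),\qquad z=E^\top\Pi(\xi),\qquad z'=E^\top y^{[\ell]}/\omega,
\]
and define
\begin{align*}
g_i(x,y)&=g_i^\circ(a,o)+\sum_{h=1}^\ell\Big(\tfrac18\|y^{[h]}\|^2-\tfrac1{16}\ip{y^{[h-1]}}{y^{[h]}}\Big),\\
f_i(x,y)&=u(a)+\omega^{p+1}\Big(\tfrac15B^2\sqrt{1+\|\xi\|^2/B^2}-\sum_{j=1}^T\Phi(z_j)-S_i(o)\,\mathcal K(z,z')\Big).
\end{align*}
The functions $g_i$ do not depend on $E$. The inner solution has $o=o^*(a)$ and $y^{[h]}=\rho_h\lambda\Pi(\xi)$. In particular, $z'=z$ at $y=y^*(x)$.

We check Assumption~\ref{as:P}. The inner Hessian is constant, with spectrum in $[\frac18,\frac38]$. The gradient $\nabla_yg_i$ is linear in $\big(y,\phi(a),\lambda\Pi(\xi)\big)$ and vanishes at the origin. The $j$-th derivative of $\lambda\Pi(\xi)$ with respect to $x$ is at most $C(\lambda B)^{1-j}\le C$. The heterogeneity is that of $g_i^\circ$.

Regard the bracket in $f_i$ as a function of $(\xi,y/\omega)$. Its gradient is bounded by $C\sqrt T$. Its derivatives of orders $2,\dots,p+1$ are bounded by $C$. Indeed, the only large factor in the chain rule is the gradient of $\sum_j\Phi(z_j)$, of norm at most $C\sqrt T$, and it multiplies a higher derivative of $\Pi$, of norm at most $C/B$. Passing to the variables $(x,y)$ costs at most a factor $1/\omega$ per derivative. Since $\omega^p\sqrt T\le C$, condition B1 holds.

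Finally, $\Phi$ and $\mathcal K$ are bounded above, so $F(0)-\inf F\le6+C\omega^{p+1}T\le C$. The problem therefore lies in $\mathcal P_p(L_0,\zeta)$ for a suitable $L_0$.

\medskip
\noindent\textbf{Step 3: No point with $z_T\le5$ is $\epsilon$-stationary.}
If $a<1/\nu$, then $\partial_aF\le u'(a)=-2\nu$, because $S'\ge0$ and $\mathcal K\ge0$.

Let $a\ge1/\nu$, so that $S(a)=1$, and consider the bracket at $y=y^*(x)$ as a function of $\xi$. Its first term has gradient $\kappa\xi$, where $\kappa=\frac15(1+\|\xi\|^2/B^2)^{-1/2}$.
\begin{itemize}
\item If $\|\xi\|<B$, take $j$ from Lemma~\ref{lem:chain}. The derivative along $e_j$ is at most $\kappa z_j-4\le-3$.
\item If $\|\xi\|\ge B$, then $\|\kappa\xi\|\ge B/8$. The other terms have gradient at most $C\sqrt T$, with $C$ independent of $C_2$. We fix $C_2$ so that $B/8-C\sqrt T\ge3$.
\end{itemize}
In both cases $\|\nabla F\|\ge3\omega^{p+1}/\lambda=3\nu\rho^{1-p}\ge3\nu$.

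\medskip
\noindent\textbf{Step 4: The columns are revealed one at a time.}
Fix the seed and draw $E$ uniformly. We define an idealized run with a counter $j$, initially $0$. In round $t$, after the update \eqref{eq:dgd}, the counter increases by one if $j<T$ and some agent $i$ satisfies
\begin{equation}\label{eq:reveal}
\Lambda_i(o_i^t)\ge R-\omega\qquad\text{and}\qquad\big(j=0\ \text{ or }\ \ip{e_j}{y_i^{[\ell],t}}\ge3\omega\big).
\end{equation}
In that case we put $t_{j+1}=t$ and say that $e_{j+1}$ is revealed. The answers of the round are then computed with all unrevealed columns of $E$ replaced by zero. We treat the output as the input of a round $Q+1$.

Let $\mathcal E$ be the event that $|\ip{e_l}{\Pi(\xi_i^t)}|\le\rho/2$ for all $t\le Q+1$, all $i$, and all columns $e_l$ not revealed before round $t$. The event that the counter equals $j$ before round $t$ is determined by $e_1,\dots,e_j$. On that event, so is $\x^t$. Given $e_1,\dots,e_j$, each later column is uniform on the unit sphere of their orthogonal complement. By Lemma~\ref{lem:cap} and a union bound,
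\[
\Pr(\mathcal E^c)\le2nT(Q+1)\exp\Big(-\frac{(d-T)\rho^2}{32B^2}\Big).
\]
We choose $d$ so large that this is at most $1/2$ for all $Q\le Q_*$.

With $y^{[\ell+1]}=0$, the update of the delay line in round $t$ is
\begin{equation}\label{eq:line}
\y^{[h]}\ \leftarrow\ \Big(W-\frac{\beta_t}4I\Big)\y^{[h]}+\frac{\beta_t}{16}\big(\y^{[h-1]}+\y^{[h+1]}\big),\qquad 1\le h\le\ell .
\end{equation}
Since $w_{ii}\ge\frac14$, the coefficients are non-negative, and their sum is at most one. Hence, on $\mathcal E$, every column $e_l$ not revealed before round $t$ satisfies
\begin{equation}\label{eq:small}
|\ip{e_l}{y_i^{[h],t}}|\le\lambda\rho/2=\omega/2\qquad\text{for all $i$ and $h$.}
\end{equation}

Suppose that $\mathcal E$ holds and the counter equals $j$ before round $t$. At $(x_i^t,y_i^t)$ we have $|z_l|,|z'_l|\le\frac12$ for all $l>j$. Near this point, therefore, $\Phi(z_l)=\Gamma_l=0$ for $l>j$, and $\Theta_l=0$ for $l>j+1$. The only term of $f_i$ that can involve a column $e_l$ with $l>j$ is $S_i\Theta_{j+1}\chi_0(z_{j+1})$. It vanishes near the point unless \eqref{eq:reveal} holds, and in that case $e_{j+1}$ is revealed. The same statements hold when the unrevealed columns are set to zero. So on $\mathcal E$ the idealized answers are the true ones, and the two runs coincide.

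\medskip
\noindent\textbf{Step 5: Each stage needs a total step size above $\tau$.}
Assume $\mathcal E$, and let $I_j=\{t_j+1,\dots,t_{j+1}\}$ for $j\ge1$. We claim that $\sum_{t\in I_j}\beta_t>\tau$. We show by induction that, for $t\ge t_j$ and $1\le h\le\ell$,
\begin{equation}\label{eq:delay}
\max_i|\ip{e_j}{y_i^{[h],t}}|\le2B\lambda\,\tau^h\prod_{t_j<t'\le t}\Big(1+\frac{\beta_{t'}}{8\tau}\Big).
\end{equation}
For $t=t_j$ this follows from \eqref{eq:small}, since $\omega/2=2B\lambda\tau^\ell$. The input $y^{[0]}$ has norm at most $2B\lambda$, so it always obeys the bound with $h=0$. By \eqref{eq:line}, one round multiplies the bound by at most
\[
1+\frac{\beta_t}{16}\Big(\frac1\tau+\tau\Big)\le1+\frac{\beta_t}{8\tau}.
\]
This proves \eqref{eq:delay}. If $\sum_{t\in I_j}\beta_t\le\tau$, then at $t=t_{j+1}$ and $h=\ell$ the right side is at most $e^{1/8}\omega/2<3\omega$. This contradicts \eqref{eq:reveal}.

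\medskip
\noindent\textbf{Step 6: Counting rounds.}
Each $I_j$ contains a round with $\beta_t<8\gamma\eta$. Otherwise, Step~5 and Lemma~\ref{lem:strip}(ii) would give $\Lambda_i(o_i^t)\le R-2\omega$ at $t=t_{j+1}$ for all $i$, which contradicts \eqref{eq:reveal}.

Suppose that $e_T$ is revealed and that $\beta_t$ increases in at most $T/8$ rounds. Call $j\in\{2,\dots,T-1\}$ good if no increase occurs in $I_{j-1}\cup I_j$. At least $T-2-T/4\ge T/2$ indices are good. For a good $j$, the small value of $\beta_t$ in $I_{j-1}$ forces $\beta_t<8\gamma\eta$ throughout $I_j$. Step~5 then gives $|I_j|>\tau/(8\gamma\eta)$. By \eqref{eq:sizes},
\[
Q>\frac T2\cdot\frac{\tau}{8\gamma\eta}=\frac{T\tau^2R}{256\,\gamma\,\omega}\ge Q_*e^{-C\sqrt{\log N}} .
\]
We take $C$ large enough that also $Ne^{-C\sqrt{\log N}}\le T/8$.

Thus, under the hypotheses of the theorem, $e_T$ is never revealed on $\mathcal E$. The output then has $|z_T|\le\frac12$ and is not $\epsilon$-stationary, by Step~3. For every seed this happens with probability at least $1/2$ over $E$. Averaging over the seed gives a fixed $E$ on which the method fails with probability at least $1/2$. \qed

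\subsection{Proof of Theorem~\ref{thm:upper}}

During line~1, Lemma~\ref{lem:avg} applies and gives
\[
\|\bar y^t-y^*(0)\|\le(1-\beta/L)\|\bar y^{t-1}-y^*(0)\|+2Ls\beta .
\]
After line~1, this error is therefore at most $L^2s+2L^2s\le C_1s$.

We continue by induction on the moves. Each move has length at most $s$ and lowers $F$ by at least $\nu s/4$. So there are at most $4L/(\nu s)\le CN$ moves, and all outer points have norm at most $4L/\nu$. By Lemma~\ref{lem:move}, all inputs have norm at most $4L/\nu+1\le D$. Thus \eqref{eq:avg} holds during each move, and Lemma~\ref{lem:move} restores the hypothesis of Lemma~\ref{lem:step} at its end.

For small $\epsilon$ we have $M\le e^{-\ell/(2L^2)}/\beta$. Also $1/\beta\le CR/(\gamma\delta)$. The number of rounds is therefore at most
\[
\frac{CR}{\gamma\delta}\Big(\log N+N(\ell+1)e^{-\ell/(2L^2)}\Big)\le Q_*e^{-c\sqrt{\log N}},
\]
because $\ell=\Theta(\sqrt{\log N})$. \qed

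\subsection{Proof of Theorem~\ref{thm:floor}}

Take $\omega=\delta$. For a smooth function $\chi\ge0$ that is bounded together with its derivatives, consider
\begin{equation}\label{eq:onedim}
g_i=g_i^\circ(a,o),\qquad f_i=u(a)-\nu\delta\,S_i(o)\,\chi\Big(\frac{a-a_*}\delta\Big).
\end{equation}
Since $\nu\delta=\delta^{p+1}$, this problem lies in $\mathcal P_p(L_0,\zeta)$ for each $\chi$ used below. As $S'\ge0$,
\begin{equation}\label{eq:slope}
F'(a)\le u'(a)-\nu S(a)\,\chi'\Big(\frac{a-a_*}\delta\Big),
\end{equation}
with equality and $S(a)=1$ when $a\ge1/\nu$.

Apply Lemma~\ref{lem:strip}(i) with $\eta=2\delta/R$. It gives $\Lambda_i(o_i^t)\le R-2\delta$, so $S_i$ vanishes near every point at which $f_i$ is evaluated. Hence the output $a$ does not depend on $\chi$.

Let $\chi(b)=6+6\sin(b+\vartheta)$, with $\vartheta$ uniform on $[0,2\pi]$. If $a<1/\nu$, then $|F'(a)|\le\nu$ requires $\chi'<0$ in \eqref{eq:slope}, which has probability $1/2$. If $a\ge1/\nu$, it requires $|\chi'|\le3$, which has probability $1/3$. So for some $\vartheta$ the success probability is at most $1/2$. \qed

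\subsection{Proof of Theorem~\ref{thm:dagm}}

Here $p=1$ and $\delta=\nu$.

\paragraph{Part (a).} We use four problems, each of which constrains the parameters.

\emph{Step 1: $\alpha K\ge1/\epsilon$.} Take \eqref{eq:onedim} with $\chi=0$. All local copies of the outer variable equal $a_k$, where $a_{k+1}=a_k-\alpha u'(a_k)$. Thus $a_k\le2\alpha\nu k$. An $\epsilon$-stationary point must exceed $a_*=2/\nu$, which proves the claim.

\emph{Step 2: $\beta<16\gamma\nu/R$.} Suppose not, and take \eqref{eq:onedim} with $\chi=\chi_0$. As in the previous proof, $S_i$ vanishes near all iterates, so the outer iterates are those of Step~1. They increase by at most $2\delta$ per step and stop once they reach $a_*+\delta$. Hence $a_k\le a_*+3\delta$. By \eqref{eq:slope}, $F'\le-2\nu$ on $(-\infty,a_*+3\delta]$, so no iterate is $\epsilon$-stationary.

\emph{Step 3: $(U+1)\beta\ge\log(1/\epsilon)$.} Let $w$ be the common self-weight, and put
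\[
\kappa=\Big(\frac{2(1-w)}{2(1-w)+\beta/4}\Big)^{U+1},\qquad g_i=\tfrac18(y-x)^2,\qquad f_i=\sin y-(1-\kappa)\sin x .
\]
Summing the geometric series gives $\frac\beta4\hat{\mathbf H}^{-1}1=(1-\kappa)1$. So $\mathbf d_k=0$ at the origin, and DAGM never moves. But $F(x)=\kappa\sin x$, so success requires $\kappa\le\sqrt\epsilon$. Since $w\le\frac34$, we have $\kappa\ge e^{-(U+1)\beta/2}$, and the claim follows.

\emph{Step 4: $\alpha<C_3\gamma\nu$,} where $C_3=8/\min_{[1/4,3/4]}\psi'$. Suppose not. For $x=(\xi,a)\in\R^m\times\R$, take
\[
g_i=\tfrac12y^2,\qquad f_i=u(a)-2\ip{v_i}{\xi}+\psi(a)\tanh\ip{v_i}{\xi}.
\]
The linear terms cancel in $F$, so B3 holds. By \eqref{eq:emb}, the iterates have the form $x_{i,k}=(b_kv_i,a_k)$, where $a_0=b_0=0$ and
\[
b_{k+1}=\sigma b_k+\alpha\big(2-\psi(a_k)\tanh'b_k\big),\qquad
a_{k+1}=a_k-\alpha\big(u'(a_k)+\psi'(a_k)\tanh b_k\big).
\]
It follows that $b_k\ge\alpha(1-\sigma^k)/\gamma\ge\frac12\min\{\alpha k,\alpha/\gamma\}$ and $a_{k+1}\le a_k+2\alpha\nu$.

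If $a_k\in[\frac14,\frac34]$, then $\alpha k\ge1/(8\nu)$. For small $\epsilon$ this gives $b_k\ge C_3\nu/2$ and $\tanh b_k\ge C_3\nu/4$. Then $\psi'(a_k)\tanh b_k\ge2\nu$, so $a_{k+1}\le a_k$. By induction, $a_k\le\frac14+2\nu$ for all $k$. At $\bar x_k=(0,a_k)$ we have $\partial_aF=-2\nu$, so no iterate is $\epsilon$-stationary.

Steps 1 and 4 give the bound on $K$. Steps 2 and 3 give the bound on $U$.

\paragraph{Part (b).}
Let $D=13L/\nu$ and $s=c_2\nu$. Choose
\[
\alpha=c_3\gamma s,\quad \beta=\frac{c_0\gamma s}{\min\{\zeta,D\}},\quad M=\Big\lceil\frac L\beta\Big\rceil,\quad
U=\Big\lceil\frac{3L\log(1/s)}\beta\Big\rceil,\quad K=\Big\lceil\frac{8L}{\alpha\epsilon}\Big\rceil .
\]
We fix $c_3$ first and $c_2$ afterwards. The constants $C$ below do not depend on $c_2$.

\emph{Truncation.} Let $\mathbf H=\mathbf D-\mathbf B=I-W+\beta\nabla_y^2\g$, so that $\beta\mathbf H^{-1}\preceq LI$. Diagonal dominance and $I-W\succeq0$ give $0\preceq\mathbf B\preceq2(I-\operatorname{diag}W)$. The spectrum of $\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}$ therefore lies in $[0,2/(2+\beta/L)]\subset[0,1-\beta/(3L)]$. Consequently,
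\[
0\preceq\mathbf H^{-1}-\hat{\mathbf H}^{-1}\preceq\big(1-\beta/(3L)\big)^{U+1}\mathbf H^{-1}\preceq s\,\mathbf H^{-1}.
\]
In particular $\|\mathbf d_k\|_2\le C$. Unrolling \eqref{eq:dagm} gives $\|\x_k-\bar x_k\|_2\le C\alpha/\gamma$, and also $\|\bar x_{k+1}-\bar x_k\|\le C\alpha$. We fix $c_3$ so that both bounds are at most $s$.

\emph{The penalized linear system.} The vector $\mathbf h=\beta\mathbf H^{-1}\nabla_y\mathbf f$ satisfies $\|\mathbf h\|_2\le L^2$ and
\[
(I-W)\mathbf h=\beta\big(\nabla_y\mathbf f-\nabla_y^2\g\,\mathbf h\big).
\]
Hence $\|\mathbf h-\bar h\|_2\le C\beta/\gamma\le Cs$. Averaging the identity over the agents then shows that $\bar h$ is within $Cs$ of $(\frac1n\sum_i\nabla_y^2g_i)^{-1}\frac1n\sum_i\nabla_yf_i$, with derivatives taken at the local iterates.

\emph{The hyper-gradient error.} Suppose that $\|\bar x_j\|\le D$ for all $j\le k$. Then \eqref{eq:avg} holds through iteration $k$. The errors $\Delta_j=\|\bar y_j-y^*(\bar x_j)\|$ satisfy $\Delta_0\le C$ and
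\[
\Delta_j\le\tfrac12(\Delta_{j-1}+L^2s)+2L^2s,
\]
so $\Delta_j\le C(s+2^{-j})$. Combining these estimates with \eqref{eq:hyper} gives
\[
\|\bar d_j-\nabla F(\bar x_j)\|\le C(s+2^{-j})\qquad(j\le k).
\]
For $k<K$, the squares of these errors sum to at most $CKs^2+C$. This is at most $K\epsilon/2$ when $c_2$ and $\epsilon$ are small, because $K\epsilon\ge8/\alpha$.

\emph{Descent.} Since $\bar x_{j+1}=\bar x_j-\alpha\bar d_j$ and $\alpha L_F\le\frac12$,
\[
F(\bar x_{j+1})\le F(\bar x_j)-\frac\alpha2\|\nabla F(\bar x_j)\|^2-\frac\alpha4\|\bar d_j\|^2+\frac\alpha2\|\bar d_j-\nabla F(\bar x_j)\|^2 .
\]
Summing over $j\le k$ gives
\[
\sum_{j\le k}\Big(\|\nabla F(\bar x_j)\|^2+\tfrac12\|\bar d_j\|^2\Big)\le\frac{2L}\alpha+\frac{K\epsilon}2\le K\epsilon .
\]
By the Cauchy--Schwarz inequality, $\|\bar x_{k+1}\|\le\sqrt2\,\alpha K\nu\le9\sqrt2\,L/\nu\le D$. So the supposition holds for all $k<K$ by induction. The last display with $k=K-1$ is the claim. \qed

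\section{Proofs of Auxiliary Lemmas}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:strip}}

Let $b_0=1$ and $b_t=(\sigma-\beta_t/4)b_{t-1}+\beta_t/4$. Since $\sigma\ge\frac14$, we have $b_t\in[0,1]$. We claim that
\begin{equation}\label{eq:max}
\Lambda_i(o_j^t)\le R\big(1-b_t\ip{v_i}{v_j}\big)\qquad\text{for all } i,j,t.
\end{equation}
This is clear for $t=0$. The update is
\[
o_j^t=\sum_l\Big(W-\frac{\beta_t}4I\Big)_{jl}o_l^{t-1}+\frac{\beta_t}4\,\phi(a_j^t)\,(1,v_j).
\]
The matrix has non-negative entries, $\Lambda_i((1,v_j))=1-\ip{v_i}{v_j}\ge0$, and $\phi\le R$. The induction hypothesis and \eqref{eq:emb} therefore give
\[
\frac{\Lambda_i(o_j^t)}R\le1-\frac{\beta_t}4-\Big(\sigma-\frac{\beta_t}4\Big)b_{t-1}\ip{v_i}{v_j}+\frac{\beta_t}4\big(1-\ip{v_i}{v_j}\big),
\]
which is \eqref{eq:max}. Taking $j=i$ gives $\Lambda_i(o_i^t)\le R(1-b_t)$.

If $\beta_t\ge8\gamma\eta$, then
\[
\eta-b_t=\Big(\sigma-\frac{\beta_t}4\Big)(\eta-b_{t-1})+\gamma\eta-\frac{\beta_t}4(1-\eta)\le\Big(\sigma-\frac{\beta_t}4\Big)(\eta-b_{t-1}).
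\]
In case (i), this shows that $b_t\ge\eta$. An exact minimizer of \eqref{eq:pen} is the limit of repeated updates with fixed inputs and fixed $\beta$. The property that \eqref{eq:max} holds with some $b_t\in[\eta,1]$ passes to this limit, so exact minimization is covered as well.

In case (ii), we get $\eta-b_t\le\eta e^{-\tau/4}$, and hence $b_t\ge\eta\tau/8$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

If $\Theta_j(z')\ne0$, then $\Gamma_l<\frac12$ for all $l\ge j$, so $\Theta_{j'}(z')=0$ for all $j'>j$. Wherever $\Theta_j$ vanishes, so do all its derivatives, because $\psi$ has this property. At any point, therefore, at most one term contributes to $\mathcal K$ and its derivatives.

The coordinatewise map $z'\mapsto(\Gamma_1,\dots,\Gamma_T)$ has derivatives bounded uniformly in $T$. So does the map $\Gamma\mapsto\psi(1-4\sum_{l\ge j}\Gamma_l^2)$, since $\sum_{l\ge j}\Gamma_l^2\le\frac14$ on its support. The chain and product rules give the bounds on $\mathcal K$.

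Let $C_0$ bound the gradient of $z\mapsto\mathcal K(z,z)$. Choose a smooth $\Phi$ with $\Phi(0)=0$ and $0\le\Phi'\le C_0+4$, such that
\[
\Phi'=0\ \text{ on }[-1,1]\cup[6,\infty),\qquad \Phi'=C_0+4\ \text{ on }(-\infty,-2]\cup[2,5].
\]
If some $z_j$ lies in $(-\infty,-2]\cup[2,5]$, that index has the required properties. Otherwise every coordinate lies in $(-2,2)\cup(5,\infty)$. With $z'=z$, each $\Gamma_l$ is then locally constant and equal to $0$ or $1$, and $\Gamma_T=0$. Let $j-1\ge0$ be the last index with $\Gamma_{j-1}=1$. Then $|z_j|<2$ and $\mathcal K(z,z)=\chi_0(z_j)$ locally. The partial derivative is at least $\chi_0'(z_j)\ge4$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}

We prove \eqref{eq:avg} by induction on $t$, together with $\|\bar y^t\|\le4L^2D$. Averaging \eqref{eq:dgd} and using B1 gives the second inequality in \eqref{eq:avg}, since the disagreements in $\x^t$ and $\y^{t-1}$ are at most $s$. As $\|\nabla_yg(\bar x^t,0)\|\le2LD$, it follows that
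\[
\|\bar y^t\|\le(1-\beta/L)\|\bar y^{t-1}\|+4LD\beta\le4L^2D .
\]
Next, we have
\[
\y^t-\bar y^t=-\beta\sum_{j=1}^t\Big(W^{t-j}-\frac1n11^\top\Big)\Big(\nabla_y\g(\x^j,\y^{j-1})-\nabla_yg(\bar x^j,\bar y^{j-1})\Big),
\]
because the matrices annihilate vectors with equal blocks. By B1, B3 and B4, the last factor has $\|\cdot\|_q$ norm at most $2Ls+\min\{\zeta,CD\}\le C\min\{\zeta,D\}$. By Lemma~\ref{lem:rt}, the norms of the matrices sum to at most $2/(1-\sigma^{2/q})\le q/\gamma$. Thus $\|\y^t-\bar y^t\|_q\le Cc_0s$, which is at most $s$ for small $c_0$. \qed

\subsection{Proof of Lemma~\ref{lem:move}}

Let $\tau_0=e^{-\ell/(2L^2)}/(2L)$. For small $s$ we have $\ell\ge1$ and $\beta\le s\le\tau_0$. Hence $\tau_0\le\tau\le2\tau_0\le1/L$. By \eqref{eq:shape},
\[
|\theta_j|\le\sum_{l=0}^\ell|r_l|\le\Big(\frac2{L\tau}\Big)^\ell\le\big(4e^{\ell/2}\big)^\ell\le e^{2\ell^2}\le s^{-1/2}.
\]
So the displacement $\xi^t=\bar x^t-x$ has norm at most $\sqrt s$, which is the first claim.

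Number the rounds of the move from $1$ to $t_*=(\ell+1)M$, and let $e^t=\bar y^t-y^*(x)$. For now assume only that $\|e^0\|\le\sqrt s$. By \eqref{eq:avg},
\[
\|e^t\|\le(1-\beta/L)\|e^{t-1}\|+3L\beta\sqrt s,
\]
so $\|e^t\|\le3L^2\sqrt s$ throughout the move. Let $A=\nabla_y^2g(x,y^*(x))$, and let $J$ be the Jacobian of $y^*$ at $x$. Linearizing $\nabla_yg$ at $(x,y^*(x))$ leaves a remainder of size at most $Cs$. Therefore
\[
e^t=(I-\beta A)e^{t-1}+\beta AJ\xi^t+\beta\,\iota^t,\qquad\|\iota^t\|\le Cs .
\]

Put $P=(I-\beta A)^M$ and $\kappa=(1-\beta/L)^{t_*}$. The input $\xi^t$ is a sum of steps $r_j(x'-x)$, and the $j$-th step acts during the last $\ell+1-j$ blocks of $M$ rounds. It contributes $r_j(I-P^{\ell+1-j})J(x'-x)$ to $e^{t_*}$. Summing over $j$ gives
\[
\big\|e^{t_*}-P^{\ell+1}e^0-\big(I-P\,r(P)\big)J(x'-x)\big\|\le Cs\beta\sum_{t=0}^{t_*-1}(1-\beta/L)^t\le Cs(1-\kappa).
\]
The spectrum of $I-P$ lies in $[\tau/(2L),L\tau]$. Hence
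\[
\|r(P)\|\le\Big(1-\frac1{2L^2}\Big)^\ell\le2L\tau .
\]
We also have $\|y^*(x')-y^*(x)-J(x'-x)\|\le Cs^2$ and $s\le\tau\le2L(1-\kappa)$. Together these give
\[
\|\bar y^{t_*}-y^*(x')\|\le\kappa\|e^0\|+C_1s(1-\kappa)
\]
for a constant $C_1$, which we may take to be at least $3L^2$. For small $s$ we have $C_1s\le\sqrt s$, and the second claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Let $\Psi_i=(\nabla f_i,\nabla_yg_i,\nabla^2_{xy}g_i,\nabla_y^2g_i)$ and $\Psi=\frac1n\sum_i\Psi_i$. Let $\tilde\Psi$ be the average of the Taylor polynomials of degree $p-1$ of the $\Psi_i$, each expanded at $(x,y_i)$. For $\|x'-x\|\le s$ and $\|y-\bar y\|\le(C_1+L^2)s$, condition B1 gives
\[
\|\tilde\Psi(x',y)-\Psi(x',y)\|\le\frac Cn\sum_i\big(s+\|y_i-\bar y\|\big)^p\le Cs^p .
\]
This ball in $y$ contains $y^*(x')$. Choose $y$ in it to minimize the norm of the component of $\tilde\Psi(x',\cdot)$ that models $\nabla_yg$. Then $\|\nabla_yg(x',y)\|\le Cs^p$, and so $\|y-y^*(x')\|\le Cs^p$. Inserting $\tilde\Psi(x',y)$ into \eqref{eq:hyper} gives a vector $G(x')$ with $\|G(x')-\nabla F(x')\|\le Cs^p$. We fix $c_1$ so that this error is at most $\nu/4$.

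Split $s$ into equal parts of length $h\le\nu/(2L_F)$. Starting from $x$, take $s/h$ steps of length $h$ in the direction $-G$. All visited points lie within $s$ of $x$. If $\|G\|\le3\nu/4$ at one of them, that point is $\epsilon$-stationary. Otherwise each step lowers $F$ by at least $h\nu/2-L_Fh^2/2\ge h\nu/4$, and the last point is the required $x'$. \qed

\section{Additional Auxiliary Lemmas}

\begin{lm}[{\cite[Lemma 2.2]{ball}}]\label{lem:cap}
If $e$ is uniform on the unit sphere of $\R^d$ and $\|b\|\le1$, then $\Pr(|\ip eb|>t)\le2e^{-dt^2/2}$ for all $t>0$.
\end{lm}

\begin{lm}\label{lem:rt}
Under Assumption~\ref{as:W}, $\|(W^j-\frac1n11^\top)\y\|_q\le2\sigma^{2j/q}\|\y\|_q$ for all $q\ge2$ and $j\ge0$.
\end{lm}

This is the vector-valued Riesz--Thorin theorem \cite[Chapter 5]{bergh}, applied to the bounds $\sigma^j$ for $q=2$ and $2$ for $q=\infty$.

\end{document}
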